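# The Expressive Capacity of Bidirectional State Space Models: A Group-Theoretic Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) with nonnegative gates, such as Mamba, can count without bound. Yet the only regular languages they recognize at finite precision are the star-free ones. Many SSM encoders also scan their input backward, and we determine what this adds. At finite precision, bidirectional SSMs recognize exactly the regular languages whose syntactic monoid has only *abelian* subgroups, and two layers suffice for PARITY. At logarithmic precision, they recognize exactly those with only *nilpotent* subgroups. Hence they cannot compose permutations of three objects at any depth or width, and this needs no complexity conjecture. The gain disappears if the model must report the automaton state at every position. We also give exact characterizations for bidirectional SSMs with negative gates.

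## 1 Introduction

SSMs such as Mamba (Gu and Dao, 2023) process a sequence by elementwise linear recurrences. Sarrof, Veitsman and Hahn (2024) showed that, with nonnegative gates and finite precision, the regular languages they model are exactly the star-free ones. The same paper shows that these models maintain unbounded counters. So an SSM can know how many ones it has read and still be unable to say whether that number is even.

Later work removes this obstacle by allowing negative or complex gates (Grazzi et al., 2025; Shakerinava et al., 2026). Encoders for images, DNA and text make a different change: they keep the gates and add a scan from right to left (Zhu et al., 2024; Schiff et al., 2024; Hwang et al., 2024). One might expect no gain, since reversal preserves star-freeness. But a backward scan can give every position the final value of a counter, and each position can then test a different candidate for half of that value. *Which regular languages does this make recognizable?*

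To our knowledge, the question has not been studied. Existing characterizations concern forward scans. The $\mathrm{TC}^0$ bound of Merrill et al. (2024) can exclude only non-solvable groups, and only if $\mathrm{TC}^0\ne\mathrm{NC}^1$.

We give exact answers. Each is a condition on all groups $G$ in the syntactic monoid of the language. Here $O^2(G)$ is the subgroup generated by the elements of odd order.

| Scans | Gates | Finite precision | Logarithmic precision |
|---|---|---|---|
| One direction per layer | $[0,1]$ | $G$ trivial | $G$ nilpotent |
| Both directions in a layer | $[0,1]$ | $G$ abelian | $G$ nilpotent |
| Both directions in a layer | $[-1,1]$ | $O^2(G)$ abelian | $O^2(G)$ nilpotent |

The main technical contribution is the impossibility proof at logarithmic precision. There, layers exchange real numbers in both directions, and gates can approach 1 at a rate that depends on the input length.

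## 2 Background

### 2.1 Bidirectional State Space Models

**Layers.** A layer maps vectors $x_1,\dots,x_T$ to $z_1,\dots,z_T$. Each channel $i$ of its state starts from a constant and runs forward or backward:

$$h_{t,i}=A_i(x_t)\,h_{t-1,i}+B_i(x_t)\qquad\text{or}\qquad h_{t,i}=A_i(x_t)\,h_{t+1,i}+B_i(x_t).$$

The output is $z_t=\phi(h_t,x_t)$. We call $A$ the *gate* and $B$ the *increment*. An SSM consists of a token embedding, a stack of layers and a readout $\rho$. Its parameters do not depend on $T$.

**Implementation Choices.** An SSM is *nonnegative* if its gates lie in $[0,1]$, as in Mamba, and *signed* if they lie in $[-1,1]$. Vision Mamba, Caduceus and Hydra combine both directions inside a layer. Other designs change direction between layers (Li et al., 2024). We call an SSM *alternating* if each layer uses only one direction.

**Role of Parameterization.** Some restriction on the position-wise maps is needed, since $\cos(\pi h)$ reads the parity of a counter. We require $A,B,\phi,\rho$ to be *tame*: definable, with real parameters, in a fixed o-minimal expansion of the real exponential field. This covers every map built from arithmetic, $\exp$, $\log$, $\operatorname{erf}$ and case distinctions by inequalities (Wilkie, 1996; Speissegger, 1999). Examples are ReLU, GELU, SwiGLU, softplus and RMSNorm.

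Tame maps are closed under composition. We use one further fact (van den Dries, 1998, Chapter 3).

> **Uniform monotonicity.** If $F(\xi,s)$ is tame and real-valued, with $s\in\mathbb R$, there is $\kappa$ such that for every $\xi$ the line splits into at most $\kappa$ intervals or points on which $F(\xi,\cdot)$ is monotone.

**Precision Assumptions.** A *$C$-run* is a computation in which each layer evaluates its recurrences and then applies $\phi$ to a vector within $T^{-C}$ of $h_t$ in every coordinate.

- An SSM solves a task at **logarithmic precision** if, for some $C$, every $C$-run on every input is correct and has increments of absolute value at most $T^C$.
- It does so at **finite precision** if, in addition, every $\phi$ has finite range.

The first condition says that only $O(\log T)$ bits of a state matter. The second describes layers whose output is normalized and rounded to a fixed number of fractional bits, while counters remain unbounded, as in Sarrof et al. (2024). Appendix B treats other conventions.

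### 2.2 Regular Languages and Their Groups

The *syntactic monoid* $M$ of a regular language $\mathcal L\subseteq\Sigma^*$ consists of the transformations that words induce on its minimal automaton. We write $\eta:\Sigma^*\to M$ for this morphism. The *groups of $\mathcal L$* are the subsemigroups of $M$ that are groups. They are all trivial exactly when $\mathcal L$ is star-free (Schützenberger, 1965).

A finite group is *nilpotent* if it is a direct product of groups of prime-power order. The symmetry group $D_4$ of the square is nilpotent but not abelian. The permutation group $S_3$ is solvable but not nilpotent.

### 2.3 Recognition and Tracking

Inputs are enclosed in BOS and EOS, so $T\ge2$. An SSM **recognizes** $\mathcal L$ if its readout at EOS says whether the input is in $\mathcal L$. It **tracks** $\mathcal L$ if, in a single run, its readout at every position gives the state of the minimal automaton after that prefix.

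## 3 Theoretical Results

### 3.1 A Backward Scan Solves PARITY

**Theorem 1.** *A two-layer bidirectional SSM with all gates equal to 1 recognizes PARITY at finite precision.*

*Proof.* Let the input contain $N$ ones. The first layer counts the ones at or before $t$ and those at or after $t$. At a position holding a one, these counts sum to $N+1$. They agree at exactly one such position if $N$ is odd, and at none otherwise. The layer flags the positions holding a one where the counts differ by less than $1/2$. The second layer sums the flags. ∎

This median test is familiar from logics with counting (cf. Behle et al., 2009; Barceló et al., 2024). The remaining theorems determine how far it can be taken.

### 3.2 Exact Characterization at Finite Precision

**Theorem 2.** *For a regular language $\mathcal L$, the following are equivalent:*

1. *A nonnegative bidirectional SSM recognizes $\mathcal L$ at finite precision.*
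2. *Every group of $\mathcal L$ is abelian.*

The proof is in Appendices A.2 and A.8. Zero gates cut the input into segments, and the median test generalizes to modular counting in all segments at once. An induction on the monoid combines the segment values. Conversely, we find a large window in which the model cannot distinguish two orderings of the same blocks.

The two counts must meet before the layer's output is rounded.

**Theorem 3.** *A regular language is recognized by a nonnegative alternating SSM at finite precision if and only if it is star-free.*

The proof is in Appendices A.2 and A.3.

### 3.3 Exact Characterization at Logarithmic Precision

**Theorem 4.** *For a regular language $\mathcal L$, the following are equivalent:*

1. *A nonnegative bidirectional SSM recognizes $\mathcal L$ at logarithmic precision.*
2. *A nonnegative alternating SSM recognizes $\mathcal L$ at logarithmic precision.*
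3. *Every group of $\mathcal L$ is nilpotent.*

Thus the word problem of $D_4$ separates the two precisions, and that of $S_3$ is impossible at both. In contrast, log-precision transformers with averaging hard attention solve the word problem of every solvable group (Petty et al., 2026).

The proof is in Appendices A.2 and A.4–A.8. When counts can pass between layers, stacked scans count scattered subwords. Residues of these counts determine products in nilpotent groups. For the converse, we show that on a suitable window *every* SSM behaves in this way: up to a tolerable error, its activations depend only on counts of subwords of bounded length. Such counts cannot determine a product in a non-nilpotent group.

### 3.4 State Tracking Does Not Benefit

**Theorem 5.** *At either precision, a regular language is tracked by a nonnegative bidirectional SSM if and only if it is star-free.*

So the model of Theorem 1 finds the parity of the whole input, but no number of additional layers yields the parities of all prefixes. The proof is in Appendices A.2 and A.8.

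### 3.5 Combining Backward Scans with Negative Gates

**Theorem 6.** *A signed bidirectional SSM can recognize a regular language $\mathcal L$ at finite precision if and only if $O^2(G)$ is abelian for every group $G$ of $\mathcal L$. At logarithmic precision, the same holds with "nilpotent" in place of "abelian".*

Since $O^2(S_3)=\mathbb Z_3$, negative gates bring $S_3$ within reach. Since $O^2(A_4)=A_4$ is not nilpotent, the solvable group $A_4$ remains impossible. The proof is in Appendices A.2 and A.8.

## 4 Discussion

**Related Work.** The closest result is the star-free characterization of Sarrof et al. (2024). Shakerinava et al. (2026) characterize the groups tracked by complex diagonal SSMs at finite precision. Alsmann et al. (2026) simulate temporal logic with counting in SSMs, and Nowak et al. (2026) study the effect of the arithmetic model. All of these treat forward scans.

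Behle et al. (2009) proved limitations of two-variable majority logic, which compares forward and backward counts of bits but has no gates. Their method, refined by Yang et al. (2025), fixes the letter counts and repeatedly shrinks a window. Our impossibility proofs follow that plan. The new steps are the passage from letter counts to subword counts, the approximation of arbitrary tame maps (Lemma 13), and the treatment of real gates (Lemma 19). Lemma 13 is in the spirit of the polynomial approximations of Pila and Wilkie (2006).

Our constructions use the local divisor induction of Diekert and Walter (2016) and the classical link between subword counts and nilpotent groups (Eilenberg, 1976; Thérien, 1983). Muca Cirone et al. (2024) showed that stacked diagonal SSMs compute iterated integrals, the continuous analogue of subword counts.

**Take-Aways.** *First*, a backward scan enlarges the class of recognizable regular languages, even when the answer is read at the last position. *Second*, at finite precision it matters whether the directions are combined inside a layer. *Third*, sequence classification and per-token state prediction test different abilities of an encoder. *Fourth*, all our criteria are decidable from the minimal automaton.

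**Limitations.** The results concern expressiveness, and we report no experiments on learning. The constructions use gates exactly equal to 0 and 1, which Mamba only approaches. Those at logarithmic precision also pass unbounded counts between layers (Remark 8). We do not cover positional embeddings, complex gates or gates of absolute value above 1.

## 5 Conclusion

A backward scan lets an SSM reduce its own counters modulo an integer. With nonnegative gates, this yields exactly the abelian groups at finite precision and exactly the nilpotent groups at logarithmic precision.

## References

- Alsmann, Noori, Lange (2026). On the expressiveness of state space models via temporal logics. arXiv:2601.19467.
- Barceló, Kozachinskiy, Lin, Podolskii (2024). Logical languages accepted by transformer encoders with hard attention. ICLR.
- Behle, Krebs, Reifferscheid (2009). Regular languages definable by majority quantifiers with two variables. DLT.
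- Diekert, Walter (2016). Characterizing classes of regular languages using prefix codes of bounded synchronization delay. arXiv:1602.08981.
- van den Dries (1998). *Tame Topology and O-minimal Structures*.
- Eilenberg (1976). *Automata, Languages, and Machines*, Vol. B.
- Grazzi et al. (2025). Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR.
- Gu, Dao (2023). Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
- Hwang et al. (2024). Hydra: Bidirectional state space models through generalized matrix mixers. NeurIPS.
- Krohn, Rhodes (1965). Algebraic theory of machines I. *Trans. AMS*.
- Li, Singh, Grover (2024). Mamba-ND: Selective state space modeling for multi-dimensional data. ECCV.
- Mal'cev (1953). Nilpotent semigroups. *Uch. Zap. Ivanov. Gos. Ped. Inst.*
- Merrill, Petty, Sabharwal (2024). The illusion of state in state-space models. ICML.
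- Muca Cirone et al. (2024). Theoretical foundations of deep selective state-space models. NeurIPS.
- Nowak, Cotterell, Boumasmoud (2026). An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.
- Petty, Merrill, Sabharwal (2026). A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094.
- Pila, Wilkie (2006). The rational points of a definable set. *Duke Math. J.*
- Rigo, Salimov (2015). Another generalization of abelian equivalence: Binomial complexity of infinite words. *Theoret. Comput. Sci.*
- Sarrof, Veitsman, Hahn (2024). The expressive capacity of state space models: A formal language perspective. NeurIPS.
- Schiff et al. (2024). Caduceus: Bi-directional equivariant long-range DNA sequence modeling. ICML.
- Schützenberger (1965). On finite monoids having only trivial subgroups. *Information and Control*.
- Shakerinava, Khavari, Ravanbakhsh, Chandar (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
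- Speissegger (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*
- Thérien (1983). Subword counting and nilpotent groups. In *Combinatorics on Words*.
- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*.
- Yang, Cadilhac, Chiang (2025). Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055.
- Zhu et al. (2024). Vision Mamba: Efficient visual representation learning with bidirectional state space model. ICML.

## A Formal Definitions and Proofs

### A.1 Counting Programs

A *program* computes a list of variables, each an integer at every position. It starts from bits encoding the input symbol and has three kinds of step:

- a Boolean function of earlier bits;
- a forward or backward *scan* started at 0, whose gate is an earlier bit and whose increment is an integer polynomial in earlier variables;
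- a *test*, giving the bit $\mathbf 1[P\ge0]$ for an integer polynomial $P$ in earlier variables.

A program is *basic* if its increments involve only bits and its tests have degree at most one.

**Lemma 7.** *The bits of a basic program are computable by a nonnegative SSM at finite precision. The bits of any program are computable by a nonnegative alternating SSM at logarithmic precision.*

*Proof.* Implement tests as $\mathbf 1[P>-1/2]$. For a basic program, use one layer per new bit. The layer runs the scans that the bit needs and outputs only bits. For large $C$, state errors of $T^{-C}$ change no test.

For a general program, use one layer per variable and pass on all variables. Their exact values are $T^{O(1)}$. By induction, their errors in a $C$-run are at most $T^{c-C}$, with $c$ independent of $C$. For large $C$, all bits are therefore exact. ∎

**Remark 8.** These layers can take the form $\phi=\operatorname{Mix}_1(\operatorname{Norm}(\operatorname{Mix}_2(h,x)),x)$ used by Sarrof et al. For a test, normalize the single number $P+1/2$, which leaves its sign. To pass on an integer $s$, output $\operatorname{Norm}(s,1)$ and let later increments take the ratio of its two coordinates. Position-wise functions are computed by channels with gate 0.

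Basic programs can test equality. They can also *shift* a bit $b$ one position to the right. Indeed, the forward scan with gate and increment $b$ gives the length of the current run of ones, and likewise for zeros. For $t\ge2$, we have $b_{t-1}=b_t$ exactly when these two lengths sum to at least 2.

### A.2 Evaluating Groups and Monoids

Suppose each position has a label in $M\cup\{\#\}$, where $M$ is a finite monoid and the first and last labels are $\#$. A *segment* is the possibly empty interval between consecutive $\#$'s. A program *evaluates* $M$ if it computes the product of every segment at the $\#$ that closes it.

Scans with gate and increment 0 at $\#$ give prefix and suffix sums within segments. Their sum, minus the current increment, gives each position the total of its segment.

**Lemma 9.** *Basic programs evaluate finite abelian groups, and programs evaluate finite nilpotent groups.*

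*Proof.* It suffices to give each position the product of its segment. Shifts then pass the product to the closing $\#$ and detect empty segments.

For an abelian group of order $m$, we need the number $N$ of occurrences of each label, modulo $m$. Let $f_t$ be the corresponding prefix count. For $0\le j<m$, we have $N\equiv j\pmod m$ exactly when $N=j$ or some position of the segment satisfies $mf_t+j=N$. Flag those positions and test whether the total of the flags is positive.

A nilpotent group is a product of $p$-groups, so let $G$ be a $p$-group. The augmentation ideal of $\mathbb F_p[G]$, spanned by the elements $g-1$, is nilpotent. Write $\binom wu$ for the number of occurrences of $u$ as a scattered subword of $w$. For a constant $r$,

$$w_1\cdots w_\ell=\prod_i\bigl(1+(w_i-1)\bigr)=\sum_{|u|\le r}\binom wu\prod_j(u_j-1).$$

It thus suffices to find each $\binom wu$ modulo $p$.

Let $N_u$ count $u$ in the segment up to the current position, and let $I_u$ be its increment. For empty $u$, put $N_u=1$ and $I_u=0$. Then $I_{ug}=\mathbf 1[\text{label}=g]\,(N_u-I_u)$. Hence a program gives each position $\binom wu$, the segment length $\ell$, and its own index $i\in\{1,\dots,\ell\}$.

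Suppose all positions of the segment hold a number $0\le N<p\ell^{j+1}$. The number of indices $i$ with $ip\ell^j\le N$ is $\lfloor N/(p\ell^j)\rfloor$. So the program can replace $N$ by its remainder modulo $p\ell^j$. Start with $\binom wu<p\ell^r$ and do this for $j=r-1,\dots,0$. ∎

**Lemma 10.** *Let $\mathcal H$ be a class of finite groups closed under subgroups and quotients. If (basic) programs evaluate every group in $\mathcal H$, they evaluate every finite monoid whose subgroups lie in $\mathcal H$.*

*Proof.* For $c\in M$, the *local divisor* $M_c=cM\cap Mc$ is a monoid with product $xc\circ cy=xcy$ and identity $c$. It is a quotient of a submonoid of $M$, and it is smaller than $M$ if $c$ is not a unit (Diekert and Walter, 2016, Section 2). Its subgroups are therefore quotients of subgroups of $M$.

Let $\Gamma$ be the set of permitted labels other than $1$ and $\#$. Induct lexicographically on $(|M|,|\Gamma|)$. If all elements of $\Gamma$ are units, they generate a group in $\mathcal H$.

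Otherwise choose a non-unit $c\in\Gamma$ and write each segment as $u_0cu_1\cdots cu_k$, with no $c$ in any $u_i$. Treating $c$ as a further separator, the induction hypothesis gives the product $m_i$ of $u_i$ at the position following it.

A count identifies the first $c$ in each segment. Label the $i$-th $c$ by $cm_{i-1}c$ for $i\ge2$, and label all other positions of the segment by $c$. If $k\ge1$, evaluating $M_c$ gives $y=cm_1c\cdots m_{k-1}c$ at the closing $\#$.

Counts and a shift also tell that position whether $k\ge1$ and, if so, which value $m_0$ the first $c$ holds. Output $m_0ym_k$ if $k\ge1$, and $m_k$ otherwise. ∎

**Positive halves of Theorems 2 and 4.** Label BOS and EOS by $\#$, and each input symbol by its image under $\eta$. Apply Lemmas 7, 9 and 10. ∎

**Positive halves of Theorems 3 and 5.** Here we use the construction of Sarrof et al. (2024). By Krohn and Rhodes (1965), the minimal automaton of a star-free language is simulated by a cascade of set-reset automata. Each of these is computed by forward scans with gates 0 and 1, and a shift supplies its previous state to the next one. This is a basic program with forward scans only. ∎

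**Positive half of Theorem 6.** Allow gates in $\{-1,0,1\}$ determined by bits. Lemmas 7 and 10 carry over to signed SSMs.

Suppose $H$ is normal in $G$ and the prefix products $q_t\in G/H$ within segments are known, with $q_t=1$ at separators. Choose coset representatives $s(q)$ with $s(1)=1$, and relabel position $t$ by $s(q_{t-1})w_ts(q_t)^{-1}\in H$. The old prefix product is the new one times $s(q_t)$.

Prefix products in $\mathbb Z_2$ are computed by the updates $h\mapsto h$ and $h\mapsto1-h$. Every nontrivial 2-group has a central subgroup of order 2, so induction gives prefix products in every 2-group. Finally, $G/O^2(G)$ is a 2-group. Take $H=O^2(G)$ and evaluate $H$ by Lemma 9.

Both classes in the theorem are closed under subgroups and quotients, so Lemma 10 applies. ∎

### A.3 Alternating Layers

**Negative half of Theorem 3.** Consider the error-free runs on $\alpha v^N\beta$. We claim that, for all large $N$, each layer's output has the form $\alpha'(v')^{N-k}\beta'$. Here $k$ is fixed, and $\alpha',v',\beta'$ are fixed words of vectors, with $\beta'$ including the EOS position.

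Suppose the input of a forward layer has this form. After $j\ge1$ copies of $v'$, each state coordinate equals $c_1+c_2j$ or $c_1+c_2\lambda^j$, with $\lambda\in[0,1)$. The output on the next copy is a tame function of $j$ with finite range, so it is eventually constant. The same holds for the output on $\beta'$ as a function of $N$. Backward layers are symmetric, which proves the claim.

Membership of $\alpha v^N\beta$ is therefore eventually constant for all $\alpha,v,\beta$. Since $M$ is finite, $\eta(v)^N=\eta(v)^{N+1}$ for large $N$, and all groups of $\mathcal L$ are trivial. ∎

### A.4 Subword Signatures

Use a finite group $G$ as an alphabet, and write $[w]$ for the product of $w\in G^*$. Work with real polynomials in noncommuting variables $X_g$, discarding terms of degree above $r$. The *signature* of $w$ is

$$\mu_r(w)=\prod_i(1+X_{w_i})=\sum_{|u|\le r}\binom wu X_u .$$

An *$r$-class* is the set of all words with a given signature (the binomial equivalence of Rigo and Salimov, 2015). For $r\ge1$, its words have equal length. We use four elementary properties.

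- **(S1)** $\mu_r$ is multiplicative. A signature $\pi$ has the inverse $\sum_{i\le r}(1-\pi)^i$.
- **(S2)** For a morphism $\theta:G^*\to G^*$ and words $p,v$, the signature $\mu_r(p\,\theta(w)\,v)$ is a linear function of $\mu_r(w)$. To see this, substitute $\mu_r(\theta(g))-1$ for $X_g$.
- **(S3)** $\mu_r(g^s)$ is a polynomial in $s$. Words of length at most $R$ have at most $(R+1)^c$ signatures, where $c=c(r,G)\ge1$.
- **(S4)** In a product of words, exchanging two factors with the same $\mu_{r-1}$ preserves $\mu_r$. Their signatures differ only in degree $r$, and terms of that degree enter the product additively.

Call a class *$R$-rich* if every word of length at most $R$ is a prefix of some member and a suffix of some member.

**Lemma 11.** *For all $r\ge1$ and $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, some $n^\delta$-rich $r$-class has words of length at most $n^\varepsilon$.*

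*Proof.* We use the Prouhet–Thue–Morse construction. Let $v_i$, for $i\in\mathbb Z_J$, represent the classes of words of length at most $R$. Replace every $v_i$ by $v_iv_{i+1}\cdots v_{i+J-1}$ simultaneously, and do this $r$ times. By (S4), all the words have the same $\mu_k$ after $k$ rounds.

Each original word is a prefix of one final word and a suffix of one. By (S1), the final class is $R$-rich. Its words have length at most $RJ^r\le(R+1)^{1+cr}$. ∎

The next argument goes back to Mal'cev (1953).

**Lemma 12.** *If $[w]$ is constant on every $r$-class, then $G$ is nilpotent. If this holds for $r=1$, then $G$ is abelian.*

*Proof.* Let $Z_0=1,Z_1,\dots$ be the upper central series. We show, for $k=r,\dots,0$, that $\mu_k(u)=\mu_k(v)$ implies $[u]\equiv[v]$ modulo $Z_{r-k}$. The case $k=r$ is the hypothesis.

Suppose the claim holds for $k$, and let $\mu_{k-1}(u)=\mu_{k-1}(v)$. By (S4), $\mu_k(ugv)=\mu_k(vgu)$ for every $g$. So the images $x,y$ of $[u],[v]$ in $G/Z_{r-k}$ satisfy $xgy=ygx$. Taking $g=1$ shows that $x$ and $y$ commute. The general identity then says that $y^{-1}x$ is central, which is the claim for $k-1$.

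At $k=0$ we obtain $G=Z_r$. ∎

### A.5 Tame Functions of Signatures Are Locally Linear

**Lemma 13.** *Fix $r,k\ge1$, $\delta>0$ and a tame $F$ with values in $[-1,1]$. There is $\varepsilon>0$ with the following property. Suppose that for each $n$ we are given $J=n^{o(1)}$ parameter vectors $\xi_j$. Then, for large $n$, there are a word $p$ with $|p|\le n^\delta/2$ and linear functions $P_j$ such that*

$$\bigl|F(\xi_j,\mu_r(pw))-P_j(\mu_{k-1}(w))\bigr|\le n^{-k\delta/4}$$

*for all $j$ and all $|w|\le n^\varepsilon$.*

*Proof.* Take $c$ from (S3), and put

$$R=\lfloor n^\delta/2\rfloor,\qquad \lambda=n^{-\delta/2},\qquad \varepsilon=\delta/(4c),\qquad N=\lfloor n^\varepsilon\rfloor.$$

*A set with small boundary.* Let $V_m$ count the signatures of words of length at most $m$, and let $s_m=V_m-V_{m-1}$. Since $V_m/V_{m-1}\ge e^{s_m/V_m}$ and $V_R\le(R+1)^c$, some $1\le m\le R$ satisfies

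$$s_m/V_m\le c\log(R+1)/R=n^{-\delta+o(1)}.$$

Let $\Omega$ be this set of $V_m$ signatures. Right multiplication by $1+X_g$ is injective and increases length by one. For each $g$, it therefore splits $\Omega$ into $s_m$ chains. In particular, each length occurs at most $s_m$ times in $\Omega$.

*Differences are usually small.* Fix $f=F(\xi_j,\cdot)$. Define $\Delta_gf(\pi)=f(\pi(1+X_g))-f(\pi)$ and $\Delta_u=\Delta_{u_1}\cdots\Delta_{u_{|u|}}$. Let

$$E_u=\{\pi\in\Omega:\ |\Delta_uf(\pi)|>\lambda^{|u|}\}.$$

We claim that $|E_u|=O(s_m/\lambda)$ for $|u|\le k$, uniformly in $\xi_j$. For empty $u$, the set is empty.

Along a $g$-chain, $\Delta_uf$ has at most $\kappa$ monotone pieces, by (S3) and uniform monotonicity. The constant $\kappa$ depends neither on $\xi_j$ nor on the chain. Within a piece, at most $2/\lambda$ steps have both endpoints outside $E_u$ and change $\Delta_uf$ by more than $\lambda^{|u|+1}$. Counting also the steps that touch $E_u$, the steps between pieces and the ends of chains gives

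$$|E_{gu}|\le2|E_u|+s_m(1+\kappa+2\kappa/\lambda).$$

This proves the claim.

*Choice of $p$.* Call $\pi\in\Omega$ bad if its length exceeds $m-N$, or if $\pi\mu_r(v)\in E_u$ for some $j$, some $|u|=k$ and some $|v|\le N$. By (S1) and (S3), the number of bad signatures is at most

$$Ns_m+O\bigl(J(N+1)^cs_m/\lambda\bigr)\le n^{3\delta/4+o(1)}s_m<V_m.$$

Choose $p$ whose signature $\pi\in\Omega$ is not bad.

Expand $\prod_i(1+\Delta_{w_i})$, grouping the terms with at least $k$ factors by their last $k$ factors:

$$f(\mu_r(pw))=\sum_{|u|<k}\binom wu\Delta_uf(\pi)+\sum_{i_1<\dots<i_k}\Delta_{w_{i_1}\cdots w_{i_k}}f\bigl(\mu_r(p\,w_{<i_1})\bigr).$$

The first sum is linear in $\mu_{k-1}(w)$. The second has absolute value at most $(N\lambda)^k\le n^{-k\delta/4}$. ∎

### A.6 Templates

From now on, $G$ is a nontrivial group of $\mathcal L$.

**Definition 14.** A *template of order $r\ge1$* specifies, for each $n$ in an infinite set, words $\alpha,\beta\in\Sigma^*$, a morphism $\sigma:G^*\to\Sigma^*$ and an $r$-class $W$, such that:

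1. each *block* $\sigma(g)$ is nonempty, has length $n^{o(1)}$ and satisfies $\eta(\sigma(g))=g$;
2. the inputs $\alpha\,\sigma(w)\,\beta$, for $w\in W$, have length $O(n)$;
3. $W$ is $n^\delta$-rich for a fixed $\delta>0$.

The positions of $\sigma(w)$ form the *window*. They are the same for all $w\in W$. The $i$-th position of the $j$-th block has *type* $(w_j,i)$ and *history* $w_{<j}$.

Every element of $G$ is the image of a nonempty word. So Lemma 11 gives a template of order 1 with fixed blocks and empty $\alpha,\beta$.

**Definition 15.** A *feature* $f$ assigns a real number $f_t$ to each $n$, each $w\in W$ and each position $t$. It is *simple* if:

1. outside the window, $f_t$ does not depend on $w$;
2. at a position of type $(g,i)$ and history $v$, it equals $F(\xi_{n,g,i},\mu_r(v))$, for a single tame $F$ and arbitrary parameter vectors $\xi_{n,g,i}$.

A simple feature is *linear* if $F$ is linear in the signature, and *literal* if $F$ ignores the signature.

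A tame function of finitely many simple features is simple. Simplicity is also preserved by reversing all words and passing to the opposite group. Indeed, $\mu_r(w)$ is constant on $W$, so (S1) makes the signatures before and after a letter $g$ polynomial functions of each other.

A *refinement* restricts $n$ to an infinite subset and restricts $W$ to a subset $p\,\theta(W')\,q$. Here $\theta$ is a morphism whose images $\theta(g)$ are nonempty, have length $n^{o(1)}$ and satisfy $[\theta(g)]=g$. The set $W'$ is an $n^{\delta'}$-rich $r'$-class, with $r'\ge r$ and $\delta'>0$ fixed. The new template consists of $\alpha\sigma(p)$, $\sigma(q)\beta$, $\sigma\theta$ and $W'$.

Refinements compose. By (S2), they preserve simple, linear and literal features.

**Lemma 16.** *Given such a $\theta$, words $p$ with $|p|\le n^\delta/2$, an order $r'\ge r$ and $\varepsilon>0$, there is a refinement with these $\theta,p,r'$, with $q$ nonempty, and with at most $n^\varepsilon$ window positions.*

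*Proof.* Take $W'$ from Lemma 11, with words of length at most $n^{\min(\varepsilon,\delta)/2}$, and choose $w_0\in W'$. For large $n$, the word $p\,\theta(w_0)$ followed by one letter has length at most $n^\delta$. Richness gives a nonempty $q$ with $p\,\theta(w_0)\,q\in W$. By (S2), this $q$ works for all of $W'$. ∎

**Lemma 17.** *Let $f$ be simple.*

*(a) If $|f|\le n^{O(1)}$, then for every $K$ there is a refinement on which $f$ is within $n^{-K}$ of a linear feature. This holds simultaneously for $n^{o(1)}$ features with a common $F$ and a common bound.*

*(b) If $|f|=O(1)$, there is a refinement of the same order on which $f$ is within $n^{-\varepsilon}$ of a literal feature, for some $\varepsilon>0$. If $f$ takes values in a fixed finite set, it is literal there.*

*Proof.* Clip $F$ to the bound on $f$ and divide by that bound, treating the bound as a parameter. There are $n^{o(1)}$ types, so Lemma 13 applies. Use its $p$ and $\varepsilon$ in Lemma 16, with $\theta$ the identity and $r'=\max(r,k-1)$. Leave $f$ unchanged outside the new window. Take $k$ large for (a), and $k=1$ for (b). ∎

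### A.7 Passing Through a Scan

**Lemma 18.** *If $f$ is simple and $|f|\le n^{O(1)}$, then for every $K$ its prefix sums are within $n^{-K}$ of a linear feature on some refinement. If $f$ is literal, its prefix sums are already linear.*

*Proof.* Approximate $f$ within $n^{-K-2}$ by a linear feature on a refinement, of order $r$ say. This changes each prefix sum by $O(n^{-K-1})$. Raise the order to $r+1$ by Lemma 16. The identity

$$\sum_j\mathbf 1[v_j=g]\binom{v_{<j}}u=\binom v{ug}$$

shows that the sum over completed blocks is linear in $\mu_{r+1}$ of the history. So is the sum within the current block. The total over the window depends only on $\mu_{r+1}(w)$, which is constant.

A literal feature is linear in $\mu_0$, so the same argument needs no refinement. ∎

**Lemma 19.** *Let $a,b$ be simple, with $a\in[0,1]$ and $|b|\le n^{O(1)}$. Let $h_t=a_th_{t-1}+b_t$, with $h_0$ constant. For every $K$, there is a refinement on which $h$ is within $n^{-K}$ of a simple feature. If $a,b$ take values in a fixed finite set, the refinement can have the same order.*

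*The same holds for backward scans. It also holds for $a\in[-1,1]$ if every element of $G$ is a product of squares.*

*Proof.* By reversal, we need only treat forward scans. Note that $|h|\le n^{O(1)}$.

It suffices to approximate $h$ inside the window, in the form required by Definition 15(2). Before the window, $h$ is independent of $w$. One more refinement with $q$ nonempty makes the approximation at the old window's last position independent of $w$. Continue the recurrence from that value. The gates and increments there are independent of $w$, and the error does not grow.

By Lemma 17(b), assume that $a$ is within $n^{-\varepsilon}$ of a literal feature $\bar a\in[0,1]$. Let $\gamma_n$ be the maximum of $1-\bar a$ over all types. After passing to a subsequence, either $\gamma_n\le n^{-\varepsilon'}$ for a fixed $\varepsilon'>0$, or $\gamma_n\ge n^{-o(1)}$.

*Case 1: slow forgetting, $\gamma_n\le n^{-\varepsilon'}$.* Throughout the window, $-\log a_t=O(n^{-\min(\varepsilon,\varepsilon')})$. Use Lemma 16 to shrink to a window $I$ on which these numbers sum to at most 1. Let $t_0$ be the position before $I$, and let $\Lambda_t$ be the prefix sum of the simple feature equal to $-\log a$ on $I$ and 0 elsewhere. For $t\in I$,

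$$h_t=e^{-\Lambda_t}\Bigl(h_{t_0}+\sum_{t_0<s\le t}e^{\Lambda_s}b_s\Bigr).$$

Lemma 18 approximates $\Lambda$ by a simple feature $\tilde\Lambda$. Apply it again to the simple feature $e^{\tilde\Lambda}b\,\mathbf 1_I$. The number $h_{t_0}$ is independent of $w$ and can serve as a parameter. With both errors at most $n^{-K'}$ for large $K'$, the formula gives the required approximation.

*Case 2: fast forgetting, $\gamma_n\ge n^{-o(1)}$.* There is a letter $g_0$ such that every block $\sigma(g_0)$ in the window contains a gate at most $1-\gamma_n/2$. Let $m$ be the least multiple of $|G|$ that is at least $(\log n)^2/\gamma_n$, and let $y=g_0^m$. Then $[y]=1$ and $|y|=n^{o(1)}$. The product of the gates along any copy of $\sigma(y)$ in the window is at most $e^{-(\log n)^2/2}$.

Refine with $p=y$ and $\theta(g)=gy$. Every new block is now preceded by such a copy. For a position $t$ of new type $(g,i)$, put $D=|\sigma(y)|+i$, where $\sigma$ is the old morphism. Then

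$$h_t=\sum_{d<D}b_{t-d}\prod_{d'<d}a_{t-d'}\;\pm\;n^{-\omega(1)}.\tag{1}$$

Suppose $t$ has new history $v$, and put $\theta'(g)=yg$. For $d<D$, the old history of $t-d$ is $\theta'(v)v'$. Both $v'$ and the old type of $t-d$ are determined by $n,g,i,d$. By (S2), the features $t\mapsto a_{t-d}$ and $t\mapsto b_{t-d}$ are simple, with a common $F$. Here we set them to 0 outside the window and for $d\ge D$. There are $n^{o(1)}$ of them.

It remains to show that the long sum (1) has bounded complexity. Replace each $a$ in it by $\max(a,n^{-K'})$, which costs $n^{O(1)-K'}$. By Lemma 17(a), approximate all the logarithms of these gates by linear features. A sum of any number of linear features is linear. Each term of (1) is thus approximated by $b_{t-d}$ times the exponential of a single linear feature.

These approximations are simple, share one $F$, and are bounded by $n^{O(1)}$. Apply Lemma 17(a) to all of them and add the resulting linear features. For large $K'$ and sufficiently accurate approximations, the total error is at most $n^{-K}$.

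*Finite value sets.* Make $a,b$ literal by Lemma 17(b), and take $\bar a=a$. On a subsequence, $\gamma_n$ is constant. If it is 0, then in the window $h$ is a prefix sum of $b$ plus a term independent of $w$, and Lemma 18 applies without refinement. Otherwise we are in Case 2, where the sum in (1) is already literal. No step raises the order.

*Signed gates.* Make the sign of $a$ literal by Lemma 17(b), counting 0 as positive. Refine, at the same order, with $\theta(g)=g_1g_1\cdots g_kg_k$, where $g=g_1^2\cdots g_k^2$. Every new block contains an even number of negative gates. So the running product $S_t$ of the signs is literal. Now apply the nonnegative case to

$$S_th_t=|a_t|\,S_{t-1}h_{t-1}+S_tb_t.\qquad∎$$

**Remark 20.** The refinement in Case 2, with $y$ the one-letter word $1$, makes the shift of any simple feature simple. The negative halves of Theorems 2, 4, 5 and 6 therefore also cover local convolutions.

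### A.8 Completing the Impossibility Proofs

**Lemma 21.** *Suppose a nonnegative SSM solves a task at logarithmic precision, with constant $C$. Every template has a refinement on whose inputs one can choose $C$-runs with a simple readout. At finite precision, the refinement can have the same order. The same holds for signed SSMs if every element of $G$ is a product of squares.*

*Proof.* The embeddings are literal. Suppose the input coordinates of a layer are simple. Then so are its gates and increments. The increments are $n^{O(1)}$, because the computation so far extends to a $C$-run.

Apply Lemma 19 to each channel in turn, with $K=C+1$. As $T=O(n)$, the errors are at most $T^{-C}$ for large $n$. Pass these approximations to $\phi$. Its outputs are simple, so the induction continues up to $\rho$.

At finite precision, all gates and increments take values in a fixed finite set, and the order never increases. ∎

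**Negative halves of Theorems 2 and 4.** Let $G$ be a nontrivial group of the recognized language. Start from a template of order 1 with empty $\alpha,\beta$. Choose finitely many pairs of words $(\alpha_0,\beta_0)$ representing $M\times M$.

For each pair in turn, attach $\alpha_0$ and $\beta_0$ to the inputs, apply Lemma 21, and detach them again. Since EOS lies outside the window, the decision in that context becomes independent of $w$. Later refinements preserve this.

In the final template, of order $r$ say, the inputs $\alpha\sigma(w)\beta$ for a given $n$ agree in every context. They therefore have the same image under $\eta$. The words $\alpha,\beta$ are concatenations of original blocks, so cancellation in $G$ shows that $[w]$ is constant on $W$.

Now let $\mu_r(u)=\mu_r(v)$. For large $n$, richness gives $q$ with $uq\in W$. Then $vq\in W$ too, so $[u]=[v]$. By Lemma 12, $G$ is nilpotent. At finite precision $r=1$, and $G$ is abelian. ∎

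**Negative half of Theorem 6.** An element of odd order is the square of one of its powers. So every element of $O^2(G)$ is a product of squares in $O^2(G)$. If this group is nontrivial, apply the preceding proof to it. ∎

**Negative half of Theorem 5.** Suppose the tracked language has a nontrivial group $G$. Fix a state $s$ of the minimal automaton, and start from a template whose $\alpha$ leads to $s$. By Lemmas 21 and 17(b), the readout is literal on a refinement.

For each $g\in G$, some word of $W$ begins with the two letters $g,1$. The last position of its second block has a type that does not depend on $g$. So the automaton state there does not depend on $g$ either. This state is $s\cdot g'g$, where $g'\in G$ is the product of the blocks appended to $\alpha$.

Hence all elements of $G$ send $s$ to the same state. As $s$ was arbitrary, they are all the same transformation, a contradiction. ∎

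## B Other Precision Conventions

**Exact arithmetic with a margin.** Suppose the position-wise maps and a final real-valued score have Lipschitz constants that grow polynomially with the norm of the argument. This holds for Mamba with the usual stabilizing constant in RMSNorm. Suppose also that, in exact arithmetic, the score classifies every input with margin $T^{-O(1)}$.

Since the gates have absolute value at most 1, each layer keeps magnitudes polynomial and multiplies errors by at most $T^{O(1)}$. So every $C$-run is correct for large $C$. The impossibility results at logarithmic precision therefore apply to such models.

**Rounding after every step.** Arithmetic conventions can change the power of recurrent models (Nowak et al., 2026; Petty et al., 2026). Theorem 2 also holds under the other natural reading of finite precision.

**Proposition 22.** *Let gates, increments and states have a fixed number of fractional bits and unbounded integer parts. After each update, round the state by a nondecreasing map that fixes representable numbers. Apply a tame $\phi$ of finite range to the stored state, with no error tolerance required. Then Theorem 2 remains true.*

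*Proof.* Basic programs use only integers, so the positive half is unaffected. For the negative half, it suffices to make each rounded scan exactly simple on a refinement of order 1.

Keep the blocks of bounded length, and make $a,b$ literal by Lemma 17(b). On a subsequence, each letter of $G$ then acts on the state by a nondecreasing map independent of $n$. If all gates in the window are 1, no rounding occurs there and Lemma 18 applies.

Otherwise let $y=g_0^{|G|}$, where the block of $g_0$ has a gate below 1, and put $\theta_0(g)=gy$. There are $\lambda<1$ and $D$ such that the maps of $y$ and of all $\theta_0(g)$ satisfy $|f(h)|\le\lambda|h|+D$. They preserve the finite set $Y$ of representable numbers with $|h|\le D/(1-\lambda)+1$. The incoming state is $O(n)$, so $y^{\lceil\log^2n\rceil}$ brings it into $Y$.

Choose $z\in\theta_0(G^+)$ for which the image $Y_0$ of $Y$ is as small as possible. Appending one more $\theta_0(g)$, we may assume $[z]=1$. By minimality, each $\theta(g)=\theta_0(g)z$ maps $Y_0$ onto itself. Being nondecreasing, it fixes $Y_0$ pointwise.

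Refine with this $\theta$ and $p=y^{\lceil\log^2n\rceil}z$. The blocks still have bounded length, and the state is the same at all block boundaries. So the scan is literal. The argument of Appendix A.8 now applies. ∎
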